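\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\cE{{\mathcal E}}
\def\cS{{\mathcal S}}
\def\uZ{\underline{\theta}}
\def\Lip{{\rm Lip}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof of a generalization bound]
{A short proof of the architecture independent generalization bound for overparametrized deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Bapu, Chen, Chien, Mu\~noz Ewald and Moore that a deep ReLU network with linearly independent training inputs has an explicit zero loss minimizer whose test error is bounded by a squared Chamfer pseudodistance, uniformly in depth and widths. The minimizer computes a clipped affine map, and a single inequality for this map yields both zero loss and the generalization bound. We determine all cases of equality, which shows that the strict sign in the original statement must be read as $\leq$. For classification problems in which every class occurs in the training set, we show that the bound equals the test error of an affine interpolant.
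\end{abstract}

\maketitle

\section{Introduction and main results}

Let $L\geq1$, and fix layer dimensions $M_0,\dots,M_L$ and $M_{L+1}=Q\geq1$. A neural network with parameters $\uZ=(W_\ell,b_\ell)_{\ell=1}^{L+1}$, where $W_\ell\in\R^{M_\ell\times M_{\ell-1}}$ and $b_\ell\in\R^{M_\ell}$, acts on an input $x=x^{(0)}\in\R^{M_0}$ by
\begin{equation}
	x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\quad(1\leq\ell\leq L)\,,
	\qquad
	f_{\uZ}(x)=W_{L+1}x^{(L)}+b_{L+1}\,.
\end{equation}
The activation $\sigma$ is Lipschitz, the main case being ReLU, $\sigma(t)=\max\{t,0\}$ in each coordinate. We write $g_{\uZ}:\R^{M_1}\to\R^Q$ for the composition of all maps following the first affine one, and $C_{\uZ}:=\max\{1,\Lip(g_{\uZ})\}$. Thus, $f_{\uZ}(x)=g_{\uZ}(W_1x+b_1)$. Norms of vectors are Euclidean, and inequalities between vectors are meant coordinatewise.

The data consist of a training set $\cS^{train}=\{(x_i,y_i)\}_{i=1}^n$ and a test set $\cS^{test}=\{(\widetilde x_j,\widetilde y_j)\}_{j=1}^m$ in $\R^{M_0}\times\R^Q$, subject to no statistical hypothesis. The associated errors are
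\begin{equation}
	\cE^{train}_{\uZ}:=\frac1n\sum_{i=1}^n|f_{\uZ}(x_i)-y_i|^2\,,
	\qquad
	\cE^{test}_{\uZ}:=\frac1m\sum_{j=1}^m|f_{\uZ}(\widetilde x_j)-\widetilde y_j|^2\,.
\end{equation}

\begin{definition}
For a matrix $W$ with $M_0$ columns, the {\em unidirectional Chamfer pseudodistance} $d_C(W)\geq0$ from the test set to the training set is given by
\begin{equation}\label{eq-dC}
	d_C^2(W):=\frac1m\sum_{j=1}^m\;\min_{1\leq i\leq n}
	\big(|W(\widetilde x_j-x_i)|+|\widetilde y_j-y_i|\big)^2\,.
\end{equation}
\end{definition}

Bapu, Chen, Chien, Mu\~noz Ewald and Moore \cite{BCCEM} denote this quantity by $d_C(\cS^{test}_W\,|\,\cS^{train}_W)$, and use it to bound the test error of an explicit zero loss ReLU network independently of its architecture. Our purpose is to give a simpler proof of that result, stated as Theorem \ref{thm-main} below. The whole proof is contained in Appendix \ref{app-main}. The two propositions following the theorem are complements, and are not used in its proof.

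\subsection{Uniform generalization bound}

Put $X:=[x_1\cdots x_n]$ and $Y:=[y_1\cdots y_n]$. Suppose that $X$ has rank $n$. Then $n\leq M_0$, which is the strongly overparametrized regime of \cite{BCCEM}, and $X^+:=(X^TX)^{-1}X^T$ is a left inverse of $X$. Let $\alpha\geq0$ be the least nonnegative number such that all entries of $Y$ are at least $-\alpha$, and set
\begin{equation}\label{eq-Ab}
	b:=-\alpha(1,\dots,1)^T\in\R^Q\,,
	\qquad
	A:=\big(Y-[b\cdots b]\big)X^+\in\R^{Q\times M_0}\,.
\end{equation}
Both are determined by $\cS^{train}$ alone. We denote by $I_{p\times q}$ the $p\times q$ matrix with ones on the main diagonal and zeros elsewhere.

\begin{theorem}[{\cite[Theorem 1.4]{BCCEM}}]\label{thm-main}
Let $\sigma$ be ReLU, let $M_1,\dots,M_L\geq Q$, and let $X$ have rank $n$. Define $\uZ_*$ by
\begin{equation}\label{eq-theta}
\begin{gathered}
	W_1^*=I_{M_1\times Q}\,A\,,
	\qquad
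	W_\ell^*=I_{M_\ell\times M_{\ell-1}}\quad(2\leq\ell\leq L+1)\,,
	\\
	b_1^*=0\,,\;\dots\,,\;b_L^*=0\,,
	\qquad
	b_{L+1}^*=b\,.
\end{gathered}
\end{equation}
Then $\cE^{train}_{\uZ_*}=0$, so that $\uZ_*$ minimizes the training error globally. Moreover, $\|W_\ell^*\|_{op}=1$ for $\ell\geq2$, and $\Lip(g_{\uZ_*})=C_{\uZ_*}=1$. For every test set,
\begin{equation}\label{eq-main}
	\cE^{test}_{\uZ_*}\;\leq\;d_C^2(W_1^*)\;=\;d_C^2(A)\,,
\end{equation}
and the right hand side does not depend on $L$ or on $M_1,\dots,M_L$.
\end{theorem}

\subsubsection{Remarks}
In \cite{BCCEM}, it is assumed that $M_0\geq M_1\geq\cdots\geq M_L\geq Q$. For such widths, \eqref{eq-theta} is exactly the minimizer given there. The ordering of the widths is not needed in our proof.

The bound is printed in \cite[Theorem 1.4]{BCCEM} with the sign $<$, whereas the proof given there yields $\leq$. The strict version is false in general, see Section \ref{ssec-eq}. Its right hand side is the sum \eqref{eq-dC}, as in \eqref{eq-main}, although the arguments of $d_C$ are interchanged in the line that follows it.

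\subsection{Sharpness of the bound}

We next determine exactly when the strict inequality holds. Let
\begin{equation}
	h(x):=Ax+b\,.
\end{equation}
By \eqref{eq-Ab}, this affine map interpolates the training data.

\begin{proposition}\label{prop-sharp}
Assume the hypotheses of Theorem \ref{thm-main}.
\begin{enumerate}
\item[(i)] Equality holds in \eqref{eq-main} if and only if, for every $j$, we have $A\widetilde x_j\geq0$ and the closed segment from $h(\widetilde x_j)$ to $\widetilde y_j$ contains a training label.
\item[(ii)] Suppose that every test label occurs among the training labels, and let $v_j:=\sigma(-A\widetilde x_j)$. Then
\begin{equation}\label{eq-class}
\begin{aligned}
	d_C^2(W_1^*)&=\frac1m\sum_{j=1}^m|h(\widetilde x_j)-\widetilde y_j|^2
	\\
	&=\cE^{test}_{\uZ_*}+\frac1m\sum_{j=1}^m\big(|v_j|^2+2v_j\cdot(\widetilde y_j-b)\big)\,.
\end{aligned}
\end{equation}
\end{enumerate}
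\end{proposition}

\subsubsection{Remarks}
Part (ii) covers classification with one label vector per class, provided that each class has a training sample. In this case, the segment condition in (i) is automatic. Hence \eqref{eq-main} is strict precisely when some $A\widetilde x_j$ has a negative coordinate.

\subsection{Bound for arbitrary parameters}

In \cite{BCCEM}, the uniform bound is deduced from an estimate for general networks. We include that estimate for completeness.

\begin{proposition}[{cf. \cite[Theorem 1.3]{BCCEM}}]\label{prop-gen}
Let $\sigma$ be Lipschitz, and let $\uZ$ and the data be arbitrary. Let $i(j)$ attain the $j$-th minimum in \eqref{eq-dC} for $W=W_1$, and put $\cE^{testNN}_{\uZ}:=\frac1m\sum_{j}|f_{\uZ}(x_{i(j)})-y_{i(j)}|^2$. Then
\begin{equation}\label{eq-gen}
	\big(\cE^{test}_{\uZ}\big)^{1/2}\leq C_{\uZ}\,d_C(W_1)+\big(\cE^{testNN}_{\uZ}\big)^{1/2}\,.
\end{equation}
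In particular, $\cE^{test}_{\uZ}\leq C_{\uZ}^2\,d_C^2(W_1)$ if $\cE^{train}_{\uZ}=0$. In all cases,
\begin{equation}\label{eq-delta}
	\cE^{test}_{\uZ}\leq(1+\delta)\,C_{\uZ}^2\,d_C^2(W_1)+(1+\delta^{-1})\,\cE^{testNN}_{\uZ}
	\qquad(\delta>0)\,.
\end{equation}
\end{proposition}

\subsubsection{Remarks}
Let $P$ be the orthogonal projector onto the span of the training inputs. It is also asserted in \cite[Theorem 1.3]{BCCEM} that zero loss implies $W_1P=W_1$. This identity holds for \eqref{eq-theta}, since then $P=XX^+$ and $X^+P=X^+$. It can be arranged for any minimizer, since replacing $W_1$ by $W_1P$ changes no training output. However, it does not hold for every zero loss minimizer, see Section \ref{ssec-proj}.

\section{Comparison with earlier arguments}

\subsection{The original proof}

The only previous proof of the uniform bound that we know of is the one in \cite{BCCEM}. It is elementary, and proceeds in three stages.
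\begin{enumerate}
\item Zero loss is obtained by solving the layer equations backwards from the output. This involves a generalized inverse of the output weight, and a recursion for the matrices of training data in all hidden layers, whose entries must stay nonnegative \cite[Appendix C]{BCCEM}.
\item The recursion describes the network only on the training inputs. To reach other inputs, $\Lip(g_{\uZ_*})$ is estimated by a product of operator norms, in a second pass through the layers as in \cite[Lemma A.1]{BCCEM}.
\item Both facts are inserted into the general bound \eqref{eq-delta}, which is proved using training residuals, Young's inequality and a nearest neighbor assignment \cite[Appendix B]{BCCEM}.
\end{enumerate}
We replace these stages by the observation that, on all of $\R^{M_0}$,
\begin{equation}\label{eq-clip}
	f_{\uZ_*}(x)=\sigma(Ax)+b=\max\{h(x),b\}\,.
\end{equation}
Thus the function itself is independent of the architecture, and no estimate needs to be propagated through the layers. One inequality, \eqref{eq-key}, then compares an arbitrary pair $(\widetilde x,\widetilde y)$ with a training pair. Zero loss is the case where the two pairs coincide, and the bound is the case of a test pair. Since this inequality takes only two steps, its equality cases can be read off. From \cite{BCCEM}, we retain the parameters \eqref{eq-theta} and the use of the triangle inequality through a training label.

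\subsection{Linear models inside ReLU networks}

The backward construction originates with Chen and Moore \cite{CM}, who already remark that it ends in a linear regression. Earlier, Yun, Sra and Jadbabaie \cite{YSJ} reproduced a linear model on the training set with one hidden ReLU layer, by shifting its values into the positive half-line and undoing the shift at the output. He, Wang and Tao \cite{HWT} extended this to arbitrary depth and output dimension. These two works concern spurious local minima. Lengthening a ReLU network by identity layers is likewise standard, see for instance \cite{SH}.

\subsection{Clipping and nearby training points}

It is well known in learning theory that clipping a prediction to an interval containing the label cannot increase the squared error; see \cite{SHS} for the analysis of clipped estimators. Control of the loss by its value at a nearby training point underlies the robustness bounds of Xu and Mannor \cite{XM}, and the core-set bound of Sener and Savarese \cite{SS}. We claim none of these devices as new. Our contribution is the reduction of Theorem \ref{thm-main} to clipping by means of \eqref{eq-clip}, and the resulting Proposition \ref{prop-sharp}.

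\section{Examples}

In both examples, $\sigma$ is ReLU, $L=1$, $M_0=2$, $M_1=Q=1$, and $\cS^{train}=\{(e_1,1)\}$, where $e_1,e_2$ is the standard basis of $\R^2$. Then $b=0$ and $A=[1\;\;0]$.

\subsection{Equality}\label{ssec-eq}
Take $\cS^{test}=\{(2e_1,1),(3e_1,1)\}$, which is disjoint from $\cS^{train}$. The outputs of $f_{\uZ_*}$ are $2$ and $3$, so that
\begin{equation}
	\cE^{test}_{\uZ_*}=\tfrac12(1+4)=d_C^2(A)\,.
\end{equation}
Hence \eqref{eq-main} cannot be made strict, and its constant $1$ is optimal. The order of the two sets also matters, as the pseudodistance from the training set to the test set equals $1$.

\subsection{Other zero loss minimizers}\label{ssec-proj}
For $t>0$, take $W_1=[1\;\;t]$, $W_2=1$ and zero biases. The training error vanishes, but $W_1P=[1\;\;0]\neq W_1$. On $\cS^{test}=\{(e_1+e_2,1)\}$, the test error is $t^2$.

\subsection{Interpretation}
\begin{itemize}
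\item By the second example, no bound depending only on the data can hold for all zero loss minimizers. It is therefore essential that Theorem \ref{thm-main} selects one of them.
\item In the MNIST experiments of \cite[Section 3]{BCCEM}, each training set contains all ten digits, so that Proposition \ref{prop-sharp}(ii) applies to the constructed network. The ratio of bound to test error, reported there to average $1.22$, is thus the ratio of the test errors of the interpolant $h$ before and after clipping. This follows from \eqref{eq-class}; we have not repeated the experiments.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm-main}}\label{app-main}

Each of $W_2^*,\dots,W_{L+1}^*$ copies the first $Q$ coordinates, and $\sigma\circ\sigma=\sigma$. Hence
\begin{equation}\label{eq-form}
	g_{\uZ_*}(z)=\sigma\big((z_1,\dots,z_Q)^T\big)+b\,,
	\qquad
	f_{\uZ_*}(x)=\sigma(Ax)+b\,.
\end{equation}
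Since $X^+X=I_{n\times n}$, the definitions \eqref{eq-Ab} give $Ax_i=y_i-b\geq0$. Replacing the negative coordinates of a vector by zero does not increase its distance to a nonnegative vector. Therefore, for every $i$ and every $(\widetilde x,\widetilde y)\in\R^{M_0}\times\R^Q$,
\begin{equation}\label{eq-key}
\begin{aligned}
	|f_{\uZ_*}(\widetilde x)-\widetilde y|
	&\leq|\sigma(A\widetilde x)-Ax_i|+|y_i-\widetilde y|
	\\
	&\leq|A\widetilde x-Ax_i|+|y_i-\widetilde y|\,.
\end{aligned}
\end{equation}
Taking $(\widetilde x,\widetilde y)=(x_i,y_i)$ gives $\cE^{train}_{\uZ_*}=0$. Squaring, minimizing over $i$, and averaging over the test set gives \eqref{eq-main}, because $|W_1^*u|=|Au|$ for all $u$.

As for the constants, the matrices $I_{p\times q}$ have operator norm $1$. By \eqref{eq-form}, $g_{\uZ_*}$ is $1$-Lipschitz, and preserves distances along the positive $z_1$-axis. Thus $\Lip(g_{\uZ_*})=C_{\uZ_*}=1$.
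\qed

\section{Proof of Proposition \ref{prop-sharp}}

(i) Equality holds in \eqref{eq-main} if and only if each test pair $(\widetilde x,\widetilde y)$ admits an index $i$ for which both steps of \eqref{eq-key} are equalities. Since $|0-t|<|s-t|$ whenever $s<0\leq t$, the second step is an equality if and only if $A\widetilde x\geq0$. In that case, the first step reads
\begin{equation}\label{eq-tri}
	|h(\widetilde x)-\widetilde y|\leq|h(\widetilde x)-y_i|+|y_i-\widetilde y|\,.
\end{equation}
For the Euclidean norm, this is an equality if and only if $y_i$ lies on the closed segment from $h(\widetilde x)$ to $\widetilde y$.

(ii) We have $A(\widetilde x-x_i)=h(\widetilde x)-y_i$, so the quantity minimized in \eqref{eq-dC} is the square of the right hand side of \eqref{eq-tri}. The triangle inequality \eqref{eq-tri} holds for all $\widetilde x$, and is an equality when $y_i=\widetilde y$. This proves the first line of \eqref{eq-class}. For the second, write
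\begin{equation}
	h(\widetilde x_j)-\widetilde y_j=\big(f_{\uZ_*}(\widetilde x_j)-\widetilde y_j\big)-v_j\,,
\end{equation}
expand the square, and use $v_j\cdot(f_{\uZ_*}(\widetilde x_j)-b)=\sigma(-A\widetilde x_j)\cdot\sigma(A\widetilde x_j)=0$.
\qed

\section{Proof of Proposition \ref{prop-gen}}

We follow \cite[Appendix B]{BCCEM}, but postpone squaring to the end. For $i=i(j)$, the triangle inequality and the definition of $C_{\uZ}$ give
\begin{equation}
	|f_{\uZ}(\widetilde x_j)-\widetilde y_j|
	\leq C_{\uZ}\big(|W_1(\widetilde x_j-x_i)|+|\widetilde y_j-y_i|\big)+|f_{\uZ}(x_i)-y_i|\,.
\end{equation}
Taking the root mean square over $j$, which is a norm on $\R^m$, we obtain \eqref{eq-gen}. If $\cE^{train}_{\uZ}=0$, its last term vanishes. Finally, \eqref{eq-delta} follows from $(s+t)^2\leq(1+\delta)s^2+(1+\delta^{-1})t^2$.
\qed

\end{document}
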